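# A HARMONIC LAW FOR THE ADVERSARIAL TWO-ARMED BANDIT WITH AN ARBITRARY SWITCHING COST, AND THE EXACT FULL-INFORMATION REGRET AT EVERY HORIZON

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the exact minimax regret of the two-armed bandit against an oblivious adversary depends on the price $c>0$ of a switch. At horizon $T$ the value is at least $\sum_{s=0}^{T-1}\min\{\frac12,\frac{c}{s+c}\}$, with equality if and only if $\sum_{c<s<T}\frac1{s+c}\le1$. This solves the game at all horizons up to $(2\mathrm e-1)c+O(1)$, by an explicit learner that switches at most once. At $c=1$ it explains the harmonic numbers recently found by computer for $T\le5$, settles $T=6$, and explains their failure at $T=7$. Under full information we solve the game for every $c$ and $T$: the value is half the expected distance from the origin of a persistent random walk, which extends Cover's formula. Finally, for every $c>0$ the two feedback models have the same value exactly when $T\le c+1$.

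## 1. Introduction

The growth rate of the minimax regret of the adversarial bandit with switching costs is known. Dekel, Ding, Koren and Peres [6] identified the exponent $2/3$, and Gan [9] recently determined the order $(T/\log T)^{2/3}$ for a fixed number of arms. Much less is known about the value itself. Cover [4] solved the two-expert game with full information and free switches, but in 2009 Abernethy and Warmuth [1] knew of no minimax solution of any decision game with bandit feedback.

A recent preprint [14] obtained such solutions by linear programming. With two arms, unit cost and a charge for the opening move, it finds the value $H_T+\frac12$ for $T\le5$, where $H_T$ is the harmonic number. It refutes this formula at $T=7$, leaves $T=6$ open, and regards the pattern as a numerical fit.

We let the price of a switch vary. Is the game solvable only when it has few rounds, or whenever the horizon is a small multiple of that price? And how does the price determine the horizons at which bandit feedback is a handicap?

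**Results.** Let $V^{\mathrm B}_c(T)$ and $V^{\mathrm F}_c(T)$ be the minimax regrets under bandit feedback and full information, when a switch costs $c$ and the opening move is free. Throughout,

$$m=\lfloor c\rfloor+1,\qquad L_T=\sum_{s=m}^{T-1}\frac1{s+c}.$$

Our main result (Theorem 4.1) is the *harmonic law*

$$V^{\mathrm B}_c(T)=\sum_{s=0}^{T-1}\min\Big\{\frac12,\frac c{s+c}\Big\}\quad\Longleftrightarrow\quad L_T\le1 .$$

The number $L_T$ is the probability that our optimal learner switches when it sees nothing but losses. The law ends when that probability would have to exceed 1. To our knowledge these are the first exact solutions of the adversarial bandit game at arbitrarily long horizons, apart from the trivial range in which switching is useless.

The lower bound uses the *delayed-commitment* adversaries of [14]. We solve the game against that family for all $c$ and $T$, including its optimal weights (Theorem 3.3).

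Under full information we find the value for all $c$ and $T$ (Theorem 5.1). With a positive cost, the only exact values we know of in the literature are those for $c=1$, $T\le3$ [14]. We then show that $V^{\mathrm B}_c(T)>V^{\mathrm F}_c(T)$ at every horizon $T>c+1$ (Theorem 5.3).

| $T$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $1+V^{\mathrm B}_1(T)$ | 3/2 | 2 | 7/3 | 31/12 | 167/60 | **59/20** | $\ge 373/120$ |
| $1+V^{\mathrm F}_1(T)$ | 3/2 | 2 | 9/4 | **19/8** | **165/64** | **343/128** | **1461/512** |

TABLE 1. Unit cost, with the opening charge of [14] added. Bold entries are new exact values.

| $c$ | 1/2 | 1 | 2 | 3 | 10 | 100 |
|---|---|---|---|---|---|---|
| first $T$ with $V^{\mathrm B}_c>V^{\mathrm F}_c$ | 2 | 3 | 4 | 5 | 12 | 102 |
| last $T$ obeying the harmonic law | 2 | 6 | 10 | 15 | 46 | 445 |

TABLE 2. Dependence on the cost.

**What is not claimed.** We do not determine $V^{\mathrm B}_c(T)$ when $L_T>1$. There we prove that it strictly exceeds both the harmonic expression and the full-information value. All results concern two arms, a known horizon and an oblivious adversary. We do not solve the problem posed in [1], whose stopping rule is different.

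## 2. The games

2.1. **Loss matrices and learners.** The arms are 0 and 1. The adversary fixes $\ell=(\ell_1,\dots,\ell_T)$ in advance, with $\ell_t=(\ell_t(0),\ell_t(1))\in\{0,1\}^2$. In round $t$ the learner plays $I_t$. It then observes $\ell_t(I_t)$ under bandit feedback, or $\ell_t$ under full information. A learner is a probability distribution over deterministic strategies, and its regret is

$$R_\ell=\mathbb E\Big[\sum_{t=1}^T\ell_t(I_t)+c\sum_{t=2}^T\mathbf 1\{I_t\ne I_{t-1}\}\Big]-\min_a\sum_{t=1}^T\ell_t(a).$$

The values $V^{\mathrm B}_c(T)$ and $V^{\mathrm F}_c(T)$ are the minima of $\max_\ell R_\ell$ over the two classes of learners. They are attained because the games are finite, and $V^{\mathrm F}_c\le V^{\mathrm B}_c$. We assume $c>0$ and often use $c<m\le c+1$.

2.2. **Two reductions.** The first is the usual rounding argument (compare [15, Exercise 36.13]), which is unaffected by the switching cost.

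**Lemma 2.1** (Binary losses suffice). *Neither value changes if losses in $[0,1]$ are allowed.*

*Proof.* Feed an optimal binary learner independent Bernoulli variables whose means are the observed losses. It then plays against a random binary matrix with independent entries, and its expected cost on that matrix equals its true expected cost. The expected loss of the best arm of the random matrix is at most the loss of the true best arm. So the true regret is at most the binary value. □

**Lemma 2.2** (The last $m$ rounds). *Suppose the last $j\le m$ rounds of $\ell$ are all $(0,1)$ or all $(1,0)$. Making a learner keep the arm it plays in the first of these rounds does not increase $R_\ell$. In particular, $V^{\mathrm B}_c(T)=V^{\mathrm F}_c(T)=T/2$ for $T\le m$.*

*Proof.* Staying on the good arm costs nothing. On the bad arm, staying costs $j$ and leaving costs at least $1+c\ge j$. For $T\le m$, a fair choice between the two constant matrices therefore forces regret $T/2$. Choosing an arm by a fair coin and keeping it guarantees $T/2$. □

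## 3. Delayed commitment

3.1. **Schedules.** For an arm $a$ and $1\le n\le T$, define $\ell^{a,n}$ as follows. Both arms have loss 1 in the first $T-n$ rounds. In the last $n$ rounds arm $a$ has loss 0 and the other arm has loss 1. Let $D_c(T)\le V^{\mathrm B}_c(T)$ be the minimax bandit regret against these matrices.

The *schedule* $\sigma\subseteq\{1,\dots,T-1\}$ of a deterministic learner is the set of $s$ such that, having seen only 1s, it switches with $s$ rounds left. Put

$$b_n=|\{s\in\sigma:s\ge n\}|,\qquad \omega_m=m-c,\qquad \omega_j=1\quad(j>m).$$

Let $\bar R(n)$ be the average of the regrets on $\ell^{0,n}$ and $\ell^{1,n}$.

**Lemma 3.1** (The cost of a schedule). *Every deterministic bandit learner satisfies*

$$2\bar R(n)\ \ge\ 2cb_n+n-\sum_{j=m}^{n-1}\omega_j\min\{1,b_j-b_n\}. \tag{3.1}$$

*Equality holds if $\sigma\subseteq\{m,\dots,T-1\}$ and the learner never switches once it has seen a 0.*

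*Proof.* Arm $a$ is a best arm in every round of $\ell^{a,n}$, so switching after a 0 cannot help. Assume the learner never does so.

It pays $cb_n$ before playing the first committed round, and it is then on the bad arm for exactly one choice of $a$. Let $\nu$ be the largest element of $\sigma$ below $n$, or 0 if there is none. On the bad arm the learner pays a further $n-\nu+c$ if $\nu>0$, and $n$ if $\nu=0$. This is at least $n-(\nu-c)^+$, with equality when $\nu=0$ or $\nu\ge m$. Finally,

$$(\nu-c)^+=\sum_{j=m}^{n-1}\omega_j\mathbf 1\{\nu\ge j\},\qquad \mathbf 1\{\nu\ge j\}=\min\{1,b_j-b_n\}.\qquad\square$$

3.2. **The value of the restricted game.** Set $\theta_m=0$. For $n>m$, define $\theta_n$ as the solution of

$$\Phi_n(\theta):=2c\theta+\sum_{j=m}^{n-1}\omega_j\min\{1,\theta-\theta_j\}=n-m. \tag{3.2}$$

The solution exists and is unique because $\Phi_n$ is an increasing bijection of $\mathbb R$. Note that $\theta_m$ also satisfies (3.2).

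**Lemma 3.2.** *The sequence $\theta_n$ is increasing. Moreover $\theta_n\ge L_n$, with equality if and only if $L_n\le1$.*

*Proof.* We have $\Phi_{n+1}(\theta_n)=n-m$, so $\Phi_{n+1}$ increases by exactly 1 from $\theta_n$ to $\theta_{n+1}$. Hence $\theta_{n+1}>\theta_n\ge0$.

On $(-\infty,1)$ the slope of $\Phi_{n+1}$ is $2c+\sum_{j=m}^n\omega_j=n+c$. On $(1,\infty)$ it is strictly smaller, because the term $j=m$ is constant there. Thus $\theta_{n+1}\ge\theta_n+\frac1{n+c}$, with equality exactly when the right side is at most 1. Induction finishes the proof. □

For $m\le n\le T$ put

$$J_n=\{j:m\le j<n,\ \theta_n-\theta_j\le1\},\qquad \Omega_n=2c+\sum_{j\in J_n}\omega_j .$$

Consider the Markov chain that starts at $T$ and, from state $n$, stops with probability $2c/\Omega_n$ or moves to $j\in J_n$ with probability $\omega_j/\Omega_n$. Let $N$ be the state where it stops.

**Theorem 3.3** (Delayed commitment at every horizon). *For $T\ge m$,*

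$$D_c(T)=\frac m2+c\,\theta_T .$$

*An optimal adversary plays $\ell^{a,N}$, with $a$ uniform and independent of $N$.*

*Proof.* For the lower bound, fix a deterministic learner and put $h_n=b_n+\theta_n$. For $m\le j<n$,

$$\min\{1,b_j-b_n\}\le\min\{1,\theta_n-\theta_j\}+\mathbf 1\{j\in J_n\}(h_j-h_n),$$

since the right side is $b_j-b_n$ when $j\in J_n$ and 1 otherwise. Substituting in (3.1) and using (3.2) gives

$$2\bar R(n)\ge m+\Omega_nh_n-\sum_{j\in J_n}\omega_jh_j .$$

Let $v_n$ be the probability that the chain visits $n$. Then

$$\Pr(N=n)=\frac{2cv_n}{\Omega_n},\qquad v_j=\mathbf 1\{j=T\}+\sum_{n:\,j\in J_n}\frac{v_n\omega_j}{\Omega_n}.$$

When we average over $N$, the coefficient of every $h_j$ with $j<T$ therefore vanishes. Since $b_T=0$, we obtain $2\,\mathbb E\bar R(N)\ge m+2ch_T=m+2c\theta_T$.

For the upper bound, start on a uniform arm and independently draw $U$ uniformly from $[0,1)$. Put $s\in\{m,\dots,T-1\}$ in the schedule when $[\theta_s,\theta_{s+1})$ meets $U+\mathbb Z$, and stop switching on seeing a 0. For $m\le j\le n\le T$,

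$$\mathbb Eb_n\le\theta_T-\theta_n,\qquad \mathbb E\min\{1,b_j-b_n\}=\min\{1,\theta_n-\theta_j\}.$$

The regret on $\ell^{a,n}$ does not depend on $a$. By the equality case of (3.1) and by (3.2), twice this regret is at most $m+2c\theta_T$ for $n\ge m$. For $n<m$ it is at most $n+2c\theta_T$. □

**Proposition 3.4** (Long horizons). *For fixed $c$, $D_c(T)\sim\sqrt{cT/2}$ as $T\to\infty$.*

*Proof.* For $n>m$, equation (3.2) can be written

$$2c\theta_n=1+c-m+\sum_{j=m}^{n-1}\omega_j(1-\theta_n+\theta_j)^+ .$$

For fixed $\gamma>0$, a Riemann sum over $n-j=O(\sqrt n)$ gives

$$\sum_{j=m}^{n-1}\omega_j(1-\gamma\sqrt n+\gamma\sqrt j)^+\sim\sqrt n/\gamma .$$

Suppose $\theta_n-\gamma\sqrt n$ is unbounded above. Then for infinitely many $n$ it is positive and exceeds all its earlier values. At these $n$ the two displays give $2c\gamma\sqrt n\le(1+o(1))\sqrt n/\gamma$, so $2c\gamma^2\le1$. In the same way, if it is unbounded below then $2c\gamma^2\ge1$. Hence $\theta_n\sim\sqrt{n/(2c)}$. □

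Theorem 1 of [6] gives a lower bound $\widetilde\Omega(T^{2/3})$ for unit cost and losses in $[0,1]$. By Lemma 2.1 it applies to $V^{\mathrm B}_1(T)$. So delayed commitment is not optimal at all horizons, which answers a question of [14, Section 8]. We show next that it is optimal whenever $L_T\le1$.

## 4. The bandit game

**Theorem 4.1** (The harmonic law). *For every $c>0$ and $T\ge1$,*

$$V^{\mathrm B}_c(T)\ \ge\ \sum_{s=0}^{T-1}\min\Big\{\frac12,\frac c{s+c}\Big\},$$

*with equality if and only if $L_T\le1$. In that case some optimal learner switches at most once.*

*Proof.* Lemma 2.2 covers $T\le m$. For $T>m$ the sum equals $\frac m2+cL_T$. Theorem 3.3 and Lemma 3.2 give the inequality, and show that it is strict when $L_T>1$. It remains to assume $L:=L_T\le1$ and construct a learner with regret at most $\frac m2+cL$ on every matrix.

*The learner.* For $m\le s\le T$ put $Q_s=\sum_{j=s}^{T-1}\frac1{j+c}$, so that $Q_T=0$ and $Q_m=L$. For an arm $a$, let $g_s=1-\ell_{T-s}(a)$ be its gain in the round after which $s$ rounds remain. Define, downwards from $Z_T=0$,

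$$Z_s=\frac1{s+c}\sum_{j=s}^{T-1}g_j(1-Z_{j+1}),\qquad P_s=Q_s-Z_s\qquad(m\le s\le T). \tag{4.1}$$

Comparing consecutive values of $s$ gives

$$(s+c)(Z_s-Z_{s+1})=1-(1-g_s)(1-Z_{s+1}).$$

If $Z_{s+1}\in[0,1]$, the right side lies in $[0,1]$. Since $L\le1$, downward induction yields

$$0\le Z_s\le Q_s\le1,\qquad 0=P_T\le P_{T-1}\le\dots\le P_m\le1. \tag{4.2}$$

The learner starts on a uniform arm and independently draws $U$ uniformly from $(0,1)$. After round $T-s$, for $s=T-1,\dots,m$, it computes $P_s$ from the gains of its starting arm. It switches the first time that $P_s\ge U$, and at no other time. Until then it has observed every gain it needs, so this is a bandit learner.

*Its regret.* By symmetry, assume arm 0 is best. Write $x_s,y_s$ for the gains of arms 0 and 1, and $X_s,Y_s$ for the corresponding sequences $Z_s$.

For $s\ge m$, the probability of playing arm 1 in round $T-s$ is

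$$\tfrac12(Q_{s+1}-X_{s+1})+\tfrac12(1-Q_{s+1}+Y_{s+1})=\tfrac12(1-X_{s+1}+Y_{s+1}).$$

In each of the last $m$ rounds it is $\frac12(1-X_m+Y_m)$. The probability of a switch is $\frac12(2L-X_m-Y_m)$. Using $x_s-y_s\le1$ in the last $m$ rounds,

$$2R_\ell\le\sum_{s=m}^{T-1}(x_s-y_s)(1-X_{s+1}+Y_{s+1})+m(1-X_m+Y_m)+c(2L-X_m-Y_m).$$

From here on, sums run from $m$ to $T-1$. By (4.1), $\sum_sx_s(1-X_{s+1})=(m+c)X_m$, and this cancels both occurrences of $X_m$. Hence

$$\begin{aligned}2R_\ell-m-2cL&\le\sum_sx_sY_{s+1}+(m-c)Y_m-\sum_sy_s(1-X_{s+1}+Y_{s+1})\\&\le\sum_sY_s-\sum_sy_s(1-Q_{s+1}).\end{aligned}$$

The second line uses $x_s\le1$, $m-c\le1$, $Y_T=0$ and (4.2). Finally, (4.1) and an exchange of summations give

$$\sum_sY_s\le\sum_s\frac1{s+c}\sum_{j\ge s}y_j=\sum_jy_j(L-Q_{j+1}).$$

Therefore $2R_\ell-m-2cL\le(L-1)\sum_sy_s\le0$. □

**Corollary 4.2** (The range of the law). *The last horizon at which the harmonic law holds is $(2\mathrm e-1)c+O(1)$. For an integer $c\ge1$ and $T\ge c+1$,*

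$$V^{\mathrm B}_c(T)=\frac{c+1}2+c\,(H_{T+c-1}-H_{2c})\quad\Longleftrightarrow\quad H_{T+c-1}-H_{2c}\le1 .$$

*If $c\to\infty$ and $T/c\to\tau\in(1,2\mathrm e-1)$, then $V^{\mathrm B}_c(T)/c\to\frac12+\ln\frac{1+\tau}2$.*

*Proof.* For integer $c$ we have $L_T=H_{T+c-1}-H_{2c}$. The other claims follow from $\ln\frac{T+c}{m+c}\le L_T\le\ln\frac{T+c-1}{m+c-1}$, valid for $T\ge m$. □

At $c=1$ the condition is $H_T\le\frac52$. Since $H_6=\frac{49}{20}<\frac52<H_7$, the pattern of [14] holds exactly for $T\le6$.

## 5. The full-information game

5.1. **The value.** Let $T\ge m$ and $r=T-m$. Put $\lambda_t=1+c$ for $t\le r$, and $\lambda_{r+1}=m$. The *persistent walk* has steps $\varepsilon_1,\dots,\varepsilon_{r+1}\in\{\pm1\}$, with law determined by

$$\mathbb E[\varepsilon_t\mid\varepsilon_1,\dots,\varepsilon_{t-1}]=\frac c{\lambda_t}\,\varepsilon_{t-1},\qquad\varepsilon_0=0 .$$

Every sign vector has positive probability, because $c<\lambda_t$. Write $k_t=\varepsilon_1+\dots+\varepsilon_t$ and $S=k_r+m\varepsilon_{r+1}$.

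**Theorem 5.1** (Cover's formula with a switching cost). *For every $c>0$ and $T\ge m$,*

$$V^{\mathrm F}_c(T)=\tfrac12\,\mathbb E\,|\varepsilon_1+\dots+\varepsilon_r+m\varepsilon_{r+1}| .$$

The optimal learner uses functions $f_t,z_t:\mathbb Z\to\mathbb R$. They are defined backwards by requiring, for both $\eta=\pm1$,

$$\begin{aligned}f_{r+1}(k)+\eta m\,z_{r+1}(k)&=|k+\eta m|,\\ f_t(k)+\eta(1+c)z_t(k)&=f_{t+1}(k+\eta)+\eta c\,z_{t+1}(k+\eta)\qquad(1\le t\le r).\end{aligned} \tag{5.1}$$

Thus $f_{r+1}(k)=\max\{|k|,m\}$, and $z_{r+1}(k)$ is $k/m$ truncated to $[-1,1]$.

**Lemma 5.2** (Interlacing). *For $1\le t\le r$ and all $k$, the numbers*

$$\alpha_t(k)=z_{t+1}(k+1)-z_t(k),\qquad\beta_t(k)=z_t(k)-z_{t+1}(k-1)$$

*are nonnegative. Consequently $|z_t|\le1$ for all $t$.*

*Proof.* At $t=r$, solving (5.1) gives

$$(\alpha_r(k),\beta_r(k))=\begin{cases}\Big(\dfrac{1+c+k}{m(1+c)},\ \dfrac{1+c-k}{m(1+c)}\Big),&0\le k<m,\\[2mm] \Big(\dfrac{m+c}{2m(1+c)},\ \dfrac{2+c-m}{2m(1+c)}\Big),&k=m,\\[2mm] (0,0),&k>m.\end{cases} \tag{5.2}$$

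These are nonnegative because $m\le c+1$. Replacing $k$ by $-k$ exchanges the two entries.

Now let $t<r$. Abbreviate $\alpha=\alpha_t(k)$, $\beta=\beta_t(k)$, $\alpha'=\alpha_{t+1}(k-1)$ and $\beta'=\beta_{t+1}(k+1)$. Equation (5.1) says

$$f_{t+1}(k+1)-f_t(k)=z_t(k)-c\alpha,\qquad f_{t+1}(k-1)-f_t(k)=-z_t(k)-c\beta,$$

and likewise at time $t+1$. Passing from $(t,k)$ to $(t+2,k)$ through $k+1$ or through $k-1$, we find

$$\begin{aligned}z_{t+2}(k)-z_t(k)&=\alpha-\beta'=\alpha'-\beta,\\ f_t(k)-f_{t+2}(k)&=(1+c)\alpha+c\beta'=(1+c)\beta+c\alpha'.\end{aligned}$$

So $\alpha+\beta=\alpha'+\beta'$ and $\alpha-\beta=\frac c{1+c}(\alpha'-\beta')$. Hence $\alpha$ and $\beta$ are convex combinations of $\alpha'$ and $\beta'$. Both claims follow by backward induction. □

*Proof of Theorem 5.1.* Encode the arm played by $\xi_t=+1$ for arm 0 and $\xi_t=-1$ for arm 1. With $d_t=\ell_t(1)-\ell_t(0)$,

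$$2R_\ell=\Big|\sum_td_t\Big|-\mathbb E\sum_t\xi_td_t+c\,\mathbb E\sum_{t<T}|\xi_{t+1}-\xi_t| . \tag{5.3}$$

For a sign vector $\varepsilon$, let $\ell^\varepsilon$ be the binary matrix with $d_t=\varepsilon_t$ for $t\le r$ and $d_t=\varepsilon_{r+1}$ for $t>r$. Call a learner *frozen* if it keeps the arm of round $r+1$ to the end. For a frozen learner, $2R_{\ell^\varepsilon}$ is the expectation of

$$G=|S|-\sum_{t\le r}\xi_t\varepsilon_t-m\xi_{r+1}\varepsilon_{r+1}+c\sum_{t\le r}|\xi_{t+1}-\xi_t| .$$

Put $\Delta_t=\lambda_t\varepsilon_t-c\varepsilon_{t-1}$. Rearranging gives

$$G=|S|-\sum_{t\le r+1}\xi_t\Delta_t+c\sum_{t\le r}\Big(|\xi_{t+1}-\xi_t|-\varepsilon_t(\xi_{t+1}-\xi_t)\Big). \tag{5.4}$$

Each term of the last sum is nonnegative. It is positive exactly when $\xi_t=\varepsilon_t=-\xi_{t+1}$, that is, when the learner leaves an arm that has just had loss 0.

*Lower bound.* Draw $\varepsilon$ from the persistent walk and play $\ell^\varepsilon$. By Lemma 2.2 we may assume the learner is frozen. The $\Delta_t$ are martingale differences and $\xi_t$ is chosen before $\varepsilon_t$ is seen. So (5.4) gives $\mathbb EG\ge\mathbb E|S|$.

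*Upper bound.* Put $M_t=f_{t+1}(k_t)+c\varepsilon_tz_{t+1}(k_t)$ for $0\le t\le r$, and $M_{r+1}=|S|$. By (5.1), $M_t-M_{t-1}=z_t(k_{t-1})\Delta_t$. Thus for every sign vector

$$|S|=f_1(0)+\sum_{t\le r+1}z_t(k_{t-1})\Delta_t. \tag{5.5}$$

Averaging over the persistent walk shows that $f_1(0)=\mathbb E|S|$.

Now fix any binary matrix. After round $t\le r$ the learner sets $\varepsilon_t=d_t$ if $d_t\ne0$, and otherwise draws $\varepsilon_t$ by a fresh fair coin. It uses one independent $U$, uniform on $[-1,1]$. In round $t\le r+1$ it plays $\xi_t=+1$ exactly when $U\le z_t(k_{t-1})$, and afterwards it is frozen. For the analysis only, let $\varepsilon_{r+1}$ be an independent sign with mean $\frac1m\sum_{t>r}d_t$.

Each $\xi_t$ is independent of $\varepsilon_t$, and these signs make the mean of $S$ equal to $\sum_td_t$. By (5.3) and Jensen's inequality, $2R_\ell\le\mathbb EG$. By Lemma 5.2 the threshold $z_t(k_{t-1})$ never moves against the sign $\varepsilon_t$, so the last sum in (5.4) vanishes. Also $\mathbb E[\xi_t\mid\varepsilon]=z_t(k_{t-1})$. Now (5.5) gives $\mathbb E[G\mid\varepsilon]=f_1(0)$. □

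Setting $c=0$ in the formula gives $m=1$ and independent signs, which is Cover's value.

5.2. **The price of bandit feedback.** On the matrices $\ell^\varepsilon$ one observed loss determines the other, so they cannot separate the two feedback models. Allowing a tie in a single round is enough to do so.

**Theorem 5.3** (When bandit feedback is free). *For every $c>0$, $V^{\mathrm B}_c(T)=V^{\mathrm F}_c(T)$ if and only if $T\le c+1$. At the first larger horizon, $T=m+1$, the difference is*

$$\frac{c\,(m-c)}{2m\,(m+c)} .$$

*Proof.* Lemma 2.2 covers $T\le m$. At $T=m+1$, Theorems 4.1 and 5.1 give the values $\frac m2+\frac c{m+c}$ and $\frac m2+\frac c{2m}$, whose difference is as stated.

Let $T>m$ and $F=V^{\mathrm F}_c(T)$. Suppose some bandit learner has regret at most $F$ on every matrix. We use only matrices whose last $m$ rounds are all $(0,1)$ or all $(1,0)$, so by Lemma 2.2 we may assume it is frozen. Average (5.4) over the persistent walk. Since the walk has full support, for every $\varepsilon$:

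(i) the regret on $\ell^\varepsilon$ is exactly $F$;

(ii) on $\ell^\varepsilon$ the learner almost surely never leaves an arm that has just shown loss 0.

Let $\bar\xi_t$ be the mean of $\xi_t$ on $\ell^\varepsilon$. It depends only on $\varepsilon_1,\dots,\varepsilon_{t-1}$. By (i), (ii), (5.4) and (5.5),

$$\sum_{t\le r+1}\big(\bar\xi_t-z_t(k_{t-1})\big)\Delta_t=0\quad\text{for every }\varepsilon .$$

Flipping $\varepsilon_{r+1}$ shows that $\bar\xi_{r+1}=z_{r+1}(k_r)$ always. Flipping $\varepsilon_r$ then shows that $\bar\xi_r=z_r(k_{r-1})$.

Fix $\varepsilon_1,\dots,\varepsilon_{r-1}$ with sum $k\in\{0,1\}$. Let $q_a$ be the probability that the learner plays $a$ in round $r$ and then leaves it, when $\ell_r(a)=1$. By (ii) and the identities just proved, $2q_1=\alpha_r(k)$ and $2q_0=\beta_r(k)$. By (5.2), both are positive, and they are equal if $k=m=1$.

Keep these first $r-1$ rounds. Let $R^\eta_{ij}$ be the regret when $\ell_r=(i,j)$ and $d_t=\eta\in\{\pm1\}$ for $t>r$. The learner sees only one coordinate of $\ell_r$. Its expected cost is therefore a function of $i$ plus a function of $j$, and by (ii) it does not switch after $\ell_r=(0,0)$. In particular,

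$$R^\eta_{11}-R^\eta_{00}=c(q_0+q_1)+\eta m(q_0-q_1). \tag{5.6}$$

Here $\sum_td_t=k+j-i+\eta m$. If $\eta=+1$, or if $\eta=-1$ and $k<m$, one arm is best for all four pairs $(i,j)$. The regret is then also a function of $i$ plus a function of $j$, so

$$R^\eta_{00}+R^\eta_{11}=R^\eta_{01}+R^\eta_{10}=2F .$$

Neither term on the left exceeds $F$. Hence they are equal, and (5.6) vanishes.

If $k<m$, adding (5.6) over both signs gives $c(q_0+q_1)=0$. Otherwise $k=m=1$ and $q_0=q_1$, so $\eta=+1$ gives the same conclusion. This contradicts $c,q_0,q_1>0$. □

At $c=0$ the first gap occurs at $T=4$ [14]. The onset is therefore not monotone in the cost: it drops to 2 for $0<c<1$, and is $\lfloor c\rfloor+2$ for every positive $c$.

## 6. Related work

The closest work is [14]. The delayed-commitment family is due to that paper, as are its closed-form weights at unit cost in the harmonic range and its optimised values at $T=7,8$. The learners there are tables found by linear programming. The papers [6, 9] determine rates, as does the classification of feedback graphs in [3]. The exact values of Fabius and van Zwet [8] concern the stochastic bandit.

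The restricted game of Section 3 is an inspection game. Diamond [7] solved the game with a fixed number of inspections and a linear loss for delay, and Keller [13] treated a cost per inspection in a continuous approximation. Harmonic inspection densities and randomisation over a one-parameter family of schedules come from that literature. Our use of $U+\mathbb Z$ is systematic sampling [16]. Those inspection games have a single hidden event, whereas Theorem 4.1 must control every loss matrix.

Making a switch more likely after a loss is familiar from the Shrinking Dartboard algorithm [10] and from the detours of [9]. The new ingredient in Section 4 is the correction (4.1), which makes such a rule exactly optimal.

Under full information, the order $\sqrt T$ is due to [10, 12]. Daniely and Mansour [5] treat two experts with a switching cost as a one-dimensional problem with a movement cost, and reusing one random variable to avoid switches is standard [12]. Zhang, Cutkosky and Paschalidis [17] derive, in a continuous-time approximation, a heat equation with coefficient $c+\frac12$. This agrees with the asymptotic variance $1+2c$ per step of our walk, which is itself a classical process [11]. The proof of Theorem 5.1 follows Cover's method of equalising the regret, and Lemma 5.2 is what lets that method handle a switching cost.

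Azimzadeh and Bayraktar [2] obtain explicit continuum limits for experts with switching costs, including costs proportional to $T$. Their adversary is adaptive, and their value grows linearly in $T$ at fixed positive cost, so their game is different.

## 7. Verification

The proofs above use no computer calculation and have not been formalised. They can be compared with the independently computed data of [14] at $c=1$.

Theorems 4.1 and 5.1 reproduce its five bandit values and three full-information values. Theorem 5.3 reproduces its gap $\frac1{12}$. Recursion (3.2) gives

$$\theta_2,\dots,\theta_8=0,\ \tfrac13,\ \tfrac7{12},\ \tfrac{47}{60},\ \tfrac{19}{20},\ \tfrac{133}{120},\ \tfrac{1051}{840}.$$

Hence $1+D_1(7)=\frac{373}{120}$ and $1+D_1(8)=\frac{2731}{840}$, the two values found there by cutting planes. At $T=7$ our chain stops at $7,6,\dots,2$ with probabilities $\frac13,\frac1{18},\frac7{90},\frac7{60},\frac7{36},\frac29$. Split equally between the arms, these are the twelve weights of [14, Theorem 5.6].

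## 8. Open questions

At unit cost, delayed commitment is optimal for $T\le6$ and suboptimal for all large $T$. We do not know where it first fails, or whether $V^{\mathrm B}_1(7)=D_1(7)$. Once $L_T>1$, the schedule of Theorem 3.3 sometimes contains a second switch, and we have no analogue of (4.1) for it.

With three or more arms, one switch no longer suffices to find a good arm. It is open whether a harmonic law holds there over a comparable range of horizons.

## References

[1] J. Abernethy and M. K. Warmuth, *Minimax games with bandits*, open problem, COLT 2009.

[2] P. Azimzadeh and E. Bayraktar, *Continuum limits of prediction with expert advice under switching costs*, arXiv:2612.29752, 2026.

[3] N. Cesa-Bianchi, T. Cesari, R. Colomboni, E. Esposito, F. Fusco and T. Koren, *The price of partial information with switching costs: a complete characterization for feedback graphs*, arXiv:2606.03851, 2026.

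[4] T. M. Cover, *Behavior of sequential predictors of binary sequences*, Transactions of the Fourth Prague Conference on Information Theory (1965), 1967, 263–272.

[5] A. Daniely and Y. Mansour, *Competitive ratio versus regret minimization: achieving the best of both worlds*, ALT 2019; arXiv:1904.03602.

[6] O. Dekel, J. Ding, T. Koren and Y. Peres, *Bandits with switching costs: $T^{2/3}$ regret*, STOC 2014, 459–467; arXiv:1310.2997.

[7] H. Diamond, *Minimax policies for unobservable inspections*, Mathematics of Operations Research **7** (1982), 139–153.

[8] J. Fabius and W. R. van Zwet, *Some remarks on the two-armed bandit*, Annals of Mathematical Statistics **41** (1970), 1906–1916.

[9] C. Gan, *Optimal bandits with switching costs: $(T/\log(T))^{2/3}$ regret*, arXiv:2611.29438, 2026.

[10] S. Geulen, B. Vöcking and M. Winkler, *Regret minimization for online buffering problems using the weighted majority algorithm*, COLT 2010.

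[11] S. Goldstein, *On diffusion by discontinuous movements, and on the telegraph equation*, Quarterly Journal of Mechanics and Applied Mathematics **4** (1951), 129–156.

[12] A. Kalai and S. Vempala, *Efficient algorithms for online decision problems*, Journal of Computer and System Sciences **71** (2005), 291–307.

[13] J. B. Keller, *Optimum checking schedules for systems subject to random failure*, Management Science **21** (1974), 256–260.

[14] Korea Superintelligence Labs, *The exact minimax regret of the adversarial two-armed bandit at small horizons, with and without a switching cost*, preprint.

[15] T. Lattimore and C. Szepesvári, *Bandit Algorithms*, Cambridge University Press, 2020 (exercise number from the online edition, as cited in [14]).

[16] W. G. Madow, *On the theory of systematic sampling, II*, Annals of Mathematical Statistics **20** (1949), 333–354.

[17] Z. Zhang, A. Cutkosky and I. Ch. Paschalidis, *Optimal comparator adaptive online learning with switching cost*, NeurIPS 2022; arXiv:2205.06846.
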